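# COMPARING GIBBS SAMPLERS IN DIRICHLET RANDOM EFFECTS MODELS: A COUNTEREXAMPLE AND A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

Theorem 1 of Kyung, Gill and Casella (2010) asserts that their multinomial–Dirichlet sampler dominates the Pólya urn Gibbs sampler in operator norm and in efficiency. The theorem is false as stated: the efficiency assertion fails for every sample size $n\ge2$, and the norm assertion fails for $n=2$. We give an elementary proof of a corrected version, for any strictly positive target on partitions. Suppose that the multinomial–Dirichlet sampler updates the whole allocation matrix and treats its columns symmetrically, and that the urn sampler updates one random observation per step. Then norm domination holds for all $n\ge3$, and the variance inequality holds for every function whose integrated autocorrelation time under the urn sampler is at least two.

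**1. Introduction.** When $n$ random effects are drawn from a Dirichlet process with precision $m>0$, their ties define a partition $C$ of $\{1,\ldots,n\}$. A partition with subcluster sizes $n_1,\ldots,n_k$ has prior probability

$$
\pi_m(C)=\frac{\Gamma(m)}{\Gamma(m+n)}\,m^k\prod_{j=1}^k\Gamma(n_j). \tag{1}
$$

Kyung, Gill and Casella (2010), hereafter KGC, sample the partition with the help of an auxiliary Dirichlet vector. Their Theorem 1 compares the resulting kernel $K$ with the kernel $K_N$ of the urn sampler, both with target (1). It asserts that

$$
\|K\|\le\|K_N\| \tag{2}
$$

and

$$
v(h,K)\le v(h,K_N)\qquad\text{for every }h, \tag{3}
$$

where the norm is taken over functions with mean zero and $v$ denotes asymptotic variance.

Our aim was a simpler proof of this theorem. We do not prove it at full strength, because it has counterexamples. We give those counterexamples and a direct proof of a corrected statement.

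1.1. *Background.* The urn scheme is due to Blackwell and MacQueen (1973), and Neal (2000) describes the samplers based on it. The ordering (3) is that of Mira and Geyer (1999). Liu, Wong and Kong (1994) analyzed data augmentation through conditional expectations, as we do here. Hobert and Marchev (2008) gave conditions under which an extra step improves a data augmentation chain. KGC appeal to that result, but one of its hypotheses fails (Section 4.3). We know of no other proof and of no earlier correction.

Our main estimate is a variance form of a known principle: the contraction coefficient of a channel is bounded in terms of the Hellinger distances between its output distributions [Polyanskiy and Wu (2017), Ordentlich and Polyanskiy (2020)]. Its version for two distributions is the inequality of Nishiyama (2020). We prove the form that we need in a few lines. Comparisons of Gibbs samplers made one conditional distribution at a time appear in Qin, Ju and Wang (2023). Section 4.2 uses the collapsing argument of Liu (1994), which Ascolani, Manildo and Zanella (2025, Proposition 5) apply to finite mixtures. None of these results is assumed below.

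1.2. *Summary.* Section 2 defines the kernels. Section 3 proves the corrected theorem from the Cauchy–Schwarz inequality and a Dirichlet integral calculation. Section 4 gives the counterexamples and locates the error in the published argument, and Section 5 discusses the scope of the results. Three calculations are placed in the appendices.

**2. Partitions and transition kernels.** Throughout, $n\ge2$ and $\mu$ is a strictly positive distribution on the partitions of $\{1,\ldots,n\}$. Examples are (1) and its posterior under a positive likelihood. Inner products are those of $L^2(\mu)$, and operator norms and inverses are taken on the subspace $L_0^2$ of functions with mean zero. For an irreducible aperiodic kernel $P$ preserving $\mu$,

$$
v(h,P)=\|h\|^2+2\sum_{t\ge1}\langle h,P^th\rangle
=2\langle h,(I-P)^{-1}h\rangle-\|h\|^2,\qquad h\in L_0^2. \tag{4}
$$

A general $h$ is first centered.

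2.1. *The urn sampler.* Let $C_{-i}$ be the partition left when observation $i$ is deleted. Redrawing $C$ given $C_{-i}$ acts on functions as the orthogonal projection

$$
E_ih=\mathrm E(h\mid C_{-i}).
$$

For $\mu=\pi_m$ this is equation (26) of KGC. Observation $i$ joins a subcluster of size $n_j$ with probability $n_j/(n-1+m)$, and starts a new one with probability $m/(n-1+m)$.

That equation does not specify a scan, so we consider both of the usual choices for $K_N$, the random scan and the systematic sweep:

$$
R=\frac1n\sum_{i=1}^nE_i,\qquad S=E_1E_2\cdots E_n.
$$

Both are irreducible and aperiodic, and $R$ is self-adjoint and positive semidefinite.

2.2. *The multinomial–Dirichlet sampler.* Represent $C$ by an $n\times n$ binary matrix $A$ with a single 1 in each row, so that the nonzero columns indicate the subclusters. Divide the mass $\mu(C)$ equally among the matrices representing $C$, and call the result $\mu(A)$. Write $\nu=(\nu_1,\ldots,\nu_n)$ for the column sums of $A$. The sampler in equation (27) of KGC alternates the draws

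$$
q\mid A\sim\operatorname{Dirichlet}(\nu_1+1,\ldots,\nu_n+1),\qquad
P(A\mid q)\propto\mu(A)\binom{n}{\nu_1\cdots\nu_n}\prod_jq_j^{\nu_j}.
$$

(Giving every matrix the undivided weight $\pi_m(C)$ amounts to another positive $\mu$.)

Let $dq$ be the uniform probability measure on the simplex. The Dirichlet distribution above has density

$$
d_\nu(q)=\frac{(2n-1)!}{(n-1)!}\prod_{j=1}^n\frac{q_j^{\nu_j}}{\nu_j!}.
$$

Let $f_C$ be the average of $d_\nu$ over the matrices representing $C$, and put $f=\sum_C\mu(C)f_C$. The pair $(C,q)$ has joint density $\mu(C)f_C(q)$. Since $P(C\mid q)$ is symmetric in the coordinates of $q$, the successive partitions form a Markov chain with kernel

$$
K(C,C')=\int f_C(q)\,\frac{\mu(C')f_{C'}(q)}{f(q)}\,dq. \tag{5}
$$

Equivalently,

$$
Kh=\mathrm E\{\mathrm E(h\mid q)\mid C\},\qquad
\langle g,Kh\rangle=\mathrm E\{\mathrm E(g\mid q)\,\mathrm E(h\mid q)\}. \tag{6}
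$$

Thus $K$ is self-adjoint and positive semidefinite. Its entries are positive, so $\|K\|<1$.

One could instead choose a single matrix for each partition, by listing its subclusters in a fixed order. The kernel is again (5), with $f_C$ a single $d_\nu$. More generally, a *column rule* is a fixed distribution on the matrices representing each $C$, and $f_C$ is the corresponding mixture. Unless we say otherwise, we use the uniform rule, which treats the $n$ columns symmetrically as in Section 4 of KGC.

**3. Convergence properties.** The comparison rests on the fact that moving one observation changes the distribution of $q$ only slightly.

3.1. *Moving one observation.* The following bound does not involve $\mu$. It is computed in Appendix A.

LEMMA 1. *If $C_{-i}=C'_{-i}$, then $\int\sqrt{f_Cf_{C'}}\,dq\ge\sqrt3/2$.*

It controls how much a conditional mean can change in one step of $R$.

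LEMMA 2. *Let $\phi(q)$ be bounded, and put $H(C)=\mathrm E(\phi\mid C)$ and $\sigma^2(C)=\operatorname{Var}(\phi\mid C)$. Then*

$$
\langle H,(I-R)H\rangle\le\tfrac13\,\mathrm E\sigma^2 .
$$

PROOF. Let $J_C$ be the closed interval with center $H(C)$ and radius $\sigma(C)/\sqrt3$. Suppose that $C_{-i}=C'_{-i}$, and define

$$
B=\int\sqrt{f_Cf_{C'}}\,dq,\qquad w=\frac{\sqrt{f_Cf_{C'}}}{B}.
$$

Under $f_C$, the ratio $w/f_C$ has mean 1 and variance $B^{-2}-1$, which is at most $1/3$ by Lemma 1. By the Cauchy–Schwarz inequality,

$$
\Big|\int\phi w\,dq-H(C)\Big|
=\big|\operatorname{Cov}(\phi,\,w/f_C\mid C)\big|\le\sigma(C)/\sqrt3 .
$$

Hence $\int\phi w\,dq$ lies in $J_C$, and by symmetry in $J_{C'}$.

The finitely many intervals with a given value of $C_{-i}$ therefore meet pairwise. All of them then contain the largest of their left endpoints, which we call $c(C_{-i})$. Since $E_i$ is the orthogonal projection onto the functions of $C_{-i}$,

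$$
\langle H,(I-E_i)H\rangle=\|H-E_iH\|^2\le\|H-c\|^2\le\tfrac13\,\mathrm E\sigma^2 .
$$

Now average over $i$. $\square$

3.2. *The comparison.* For $g\in L_0^2$, take $\phi=\mathrm E(g\mid q)$ in Lemma 2. By (6), $H=Kg$ and $\mathrm E\sigma^2=\langle g,Kg\rangle-\|Kg\|^2$. Therefore

$$
\langle Kg,(I-R)Kg\rangle\le\tfrac13\langle Kg,(I-K)g\rangle. \tag{7}
$$

Both parts of the corrected theorem follow from this inequality.

THEOREM 1. *Let $n\ge2$, let $\mu$ be strictly positive, and let $K$ use the uniform column rule.*

1. *We have $\|K\|\le1/(4-3\|R\|)$. If $n\ge3$, then $\|K\|\le\|R\|$.*

2. *For every $h$,*
$$
v(h,K)\le\tfrac13\,v(h,R)+\tfrac43\operatorname{Var}_\mu h .
$$
*In particular, $v(h,K)\le v(h,R)$ whenever $v(h,R)\ge2\operatorname{Var}_\mu h$.*

PROOF. Put $\lambda=\|K\|$ and $r=\|R\|$. Applying (7) to a unit vector $g\in L_0^2$ with $Kg=\lambda g$ gives

$$
3\lambda^2(1-r)\le\lambda(1-\lambda),
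$$

so $\lambda\le1/(4-3r)$. This bound is at most $r$ when $1/3\le r\le1$. The centered indicator that observations 1 and 2 share a subcluster is fixed by $E_3,\ldots,E_n$, and $E_1,E_2$ are positive semidefinite. Hence $r\ge(n-2)/n$, which is at least $1/3$ for $n\ge3$.

For part 2, let $h\in L_0^2$, and put $g=(I-K)^{-1}h$ and

$$
s=\langle h,Kg\rangle=\sum_{t\ge1}\langle h,K^th\rangle\ge0.
$$

The right side of (7) equals $s/3$. By the Cauchy–Schwarz inequality,

$$
s^2\le\langle h,(I-R)^{-1}h\rangle\,\langle Kg,(I-R)Kg\rangle
\le\frac s3\,\langle h,(I-R)^{-1}h\rangle .
$$

It follows from (4) that

$$
v(h,K)=\|h\|^2+2s\le\|h\|^2+\tfrac13\{v(h,R)+\|h\|^2\}.\qquad\square
$$

**4. Limits of the improvement.** We now show that the unrestricted assertions (2) and (3) are false.

4.1. *Counterexamples.* The construction is an alternating sum that every single-observation update annihilates, as with the highest-order term of a Hoeffding decomposition.

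THEOREM 2. *Let $n\ge2$, let $\mu$ be strictly positive, and let $K$ be given by (5) with any column rule.*

1. *There is a function $h$ with $v(h,K)>v(h,R)=v(h,S)=\operatorname{Var}_\mu h$.*

2. *If $n=2$, then $\|K\|>\|R\|=\|S\|=0$.*

3. *If $\mu=\pi_m$, with $n$ and the column rule fixed, then $\|K\|>\|S\|$ for all sufficiently large $m$.*

PROOF. For $T\subseteq\{1,\ldots,n\}$, let $C_T$ put the members of $T$ together and leave every other observation alone. Thus $C_T$ is the partition into singletons exactly when $|T|\le1$. Define

$$
h(C)=\frac1{\mu(C)}\sum_{T:\,C_T=C}(-1)^{|T|},
\qquad\text{so that}\qquad
\langle h,g\rangle=\sum_T(-1)^{|T|}g(C_T).
$$

If $g$ depends only on $C_{-i}$, the terms for $T$ and $T\cup\{i\}$ cancel for each $T$ not containing $i$. So $h\in L_0^2$ and $E_ih=0$ for all $i$. Hence $Rh=Sh=0$, and $v(h,R)=v(h,S)=\|h\|^2$.

On the other hand,

$$
f(q)\,\mathrm E(h\mid q)=\sum_T(-1)^{|T|}f_{C_T}(q)
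$$

is a homogeneous polynomial of degree $n$. Only the sets with $|T|\le1$ contribute the monomial $q_1\cdots q_n$, so its coefficient is a positive multiple of $1-n\ne0$. A nonzero homogeneous polynomial cannot vanish throughout the simplex, and (6) gives $\langle h,Kh\rangle>0$. Since $K$ is positive semidefinite,

$$
v(h,K)\ge\|h\|^2+2\langle h,Kh\rangle>\|h\|^2 .
$$

This proves part 1 and shows that $\|K\|>0$. When $n=2$, each $C_{-i}$ is constant, so $R=S=0$ on $L_0^2$. This proves part 2. Part 3 is proved in Appendix B.1. $\square$

4.2. *Updating one row at a time.* KGC also propose generating $A$ by rows, in their Section 5.1 and equation (28). Let $\widetilde K$ be the kernel that draws $q$ given $A$, chooses $i$ uniformly, and redraws row $i$ given $q$ and the remaining rows $A_{-i}$. By symmetry of the columns, this is a Markov kernel on partitions. It is reversible, irreducible and aperiodic. For this kernel both orderings are reversed.

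PROPOSITION 1. *Under the uniform column rule, $\|R\|<\|\widetilde K\|$, and $v(h,R)<v(h,\widetilde K)$ for every nonconstant $h$.*

PROOF. Let $h\in L_0^2$. Since $A_{-i}$ determines $C_{-i}$, Jensen's inequality gives

$$
\langle h,\widetilde Kh\rangle
=\frac1n\sum_i\mathrm E\{\mathrm E(h\mid A_{-i},q)^2\}
\ge\frac1n\sum_i\|E_ih\|^2=\langle h,Rh\rangle .
$$

Equality requires $\mathrm E(h\mid A_{-i},q)=E_ih$ for every $i$. Given $A_{-i}$ and $q$, row $i$ selects column $j$ with probability proportional to $w_jq_j$, where $w_j>0$ does not depend on $q$. Letting $q$ approach each vertex of the simplex shows that equality forces $h=E_ih$ for every $i$, and hence $h=0$.

Thus $\widetilde K-R$ is positive definite on $L_0^2$, which gives the norm inequality. Inversion reverses the strict order of positive definite matrices, so (4) gives the variance inequality. $\square$

4.3. *The published argument.* To apply the result of Hobert and Marchev (2008), KGC identify the urn sampler with the plug-in kernel

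$$
L(C,C')=P\{C'\mid q=q^0(C)\},\qquad q_j^0(C)=\frac{\nu_j+1}{2n}, \tag{8}
$$

and regard $L$ as a data augmentation chain for the target. The substitution that motivates (8), however, uses the counts with row $i$ removed. These counts change from row to row, so the urn updates do not amount to a joint draw at one value of $q$.

Nor can the argument be repaired by taking (8) as the definition of $K_N$. A data augmentation chain preserves its target, and Appendix B.2 proves the following.

PROPOSITION 2. *Under the uniform column rule, $L$ does not preserve $\mu$, for any $n\ge2$ and any strictly positive $\mu$.*

**5. Discussion.** With symmetric columns and $K_N=R$, assertion (2) holds for every $n\ge3$ and fails for $n=2$. With $K_N=S$, it fails at each $n\ge2$ when $m$ is large. Assertion (3) fails for both scans, for every $n\ge2$ and $m>0$, and under every column rule. For the random scan and symmetric columns, Theorem 1 confines that failure to functions whose integrated autocorrelation time $v(h,R)/\operatorname{Var}_\mu h$ is less than two.

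We do not claim Theorem 1 for arbitrary column rules. Appendix A.2 shows that $\|K\|\le\|R\|$ also holds for $n\ge4$ when subclusters are listed by decreasing size.

Finally, all comparisons here are per transition. One step of $K$ redraws every observation, whereas one step of $R$ redraws a single observation, so Theorem 1 does not imply a saving in computing time.

## APPENDIX A: OVERLAP OF DIRICHLET DENSITIES

**A.1. Proof of Lemma 1.** Call $\int\sqrt{gg'}\,dq$ the overlap of the densities $g$ and $g'$. By the Cauchy–Schwarz inequality, averaging both densities over all permutations of the coordinates cannot decrease their overlap. It is therefore enough to find densities that symmetrize to $f_C$ and $f_{C'}$ and have overlap at least $\sqrt3/2=0.866\ldots$.

Let $C_{-i}$ have subcluster sizes $n_1,\ldots,n_k$, and let $p$ be the $n$-dimensional $\operatorname{Dirichlet}(n_1+1,\ldots,n_k+1,1,\ldots,1)$ density. Under $p$, the vector

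$$
x=(q_1,\ldots,q_k,\ q_{k+1}+\cdots+q_n)
$$

is Dirichlet with parameters $(a_1,\ldots,a_{k+1})=(n_1+1,\ldots,n_k+1,\,n-k)$. The density $g_j=p\,x_j/\mathrm E_px_j$ symmetrizes to the density of the partition in which $i$ joins subcluster $j$, where $j=k+1$ means a new subcluster. For $j\ne l$, the formula for Dirichlet moments gives

$$
\int\sqrt{g_jg_l}\,dq
=\frac{\mathrm E_p\sqrt{x_jx_l}}{\sqrt{\mathrm E_px_j\,\mathrm E_px_l}}
=b(a_j)\,b(a_l),\qquad b(a)=\frac{\Gamma(a+1/2)}{\sqrt a\,\Gamma(a)}. \tag{9}
$$

Note that $b(a+1)/b(a)=(a+1/2)/\sqrt{a(a+1)}>1$. If $k\le n-2$, every $a_j$ is an integer of size at least 2. Then (9) is at least $b(2)^2=\Gamma(5/2)^2/2=0.883\ldots$, as required.

If $k=n-1$, each of $C$ and $C'$ consists either of singletons or of one pair and singletons. Partitions of the same type have the same density. For different types, use

$$
g=d_{(1,\ldots,1)},\qquad g'=\tfrac12\{d_{(2,0,1,\ldots,1)}+d_{(0,2,1,\ldots,1)}\}.
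$$

Under $g$, the ratio $q_1/(q_1+q_2)$ is $\operatorname{Beta}(2,2)$, so $u=|q_1-q_2|/(q_1+q_2)$ has density $\frac32(1-u^2)$ on $[0,1]$. Also

$$
\frac{g'}g=\frac{q_1^2+q_2^2}{4q_1q_2}=\frac{1+u^2}{2(1-u^2)} .
$$

Since $\sqrt{1-t}\ge1-t/2-t^2/2$ on $[0,1]$, the overlap is

$$
\frac3{2\sqrt2}\int_0^1\sqrt{1-u^4}\,du
\ge\frac3{2\sqrt2}\Big(1-\frac1{10}-\frac1{18}\Big)=0.895\ldots.\qquad\square
$$

**A.2. Columns in decreasing order.** Suppose instead that $f_C=d_\nu$ with $\nu$ in decreasing order. Let $\rho$ list the sizes in $C_{-i}$ in decreasing order, padded with zeros to length $n$. Restoring observation $i$ increases by one the first entry of $\rho$ having the relevant size.

Two different outcomes thus use positions $j\ne l$, and at most one of $\rho_j,\rho_l$ is zero. As in (9), their overlap is

$$
b(\rho_j+1)\,b(\rho_l+1)\ge b(1)b(2)=0.833\ldots>\sqrt{2/3}.
$$

Lemma 2 and (7) then hold with $1/2$ in place of $1/3$. The proof of Theorem 1 gives $\|K\|\le1/(3-2\|R\|)$. This is at most $\|R\|$ when $\|R\|\ge1/2$, and in particular for $n\ge4$.

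## APPENDIX B: FURTHER PROPERTIES OF THE KERNELS

**B.1. Large precision.** We prove part 3 of Theorem 2. Each urn update makes its observation a singleton with probability $1-O(1/m)$. Consider $S$, its adjoint $S^*=E_n\cdots E_1$, and the matrix $\Pi$ whose rows all equal $\pi_m$. Every row of each is within $O(1/m)$ of the point mass at $C_\varnothing$, the partition into singletons. Hence

$$
\|S\|^2\le\operatorname{tr}\{(S^*-\Pi)(S-\Pi)\}=O(m^{-2}).
$$

Let $D=C_{\{1,2\}}$, so that $m\pi_m(D)\to1$. Testing $K$ on the centered indicator of $D$ gives $\|K\|\ge K(D,D)-\pi_m(D)$. Since $f\to f_{C_\varnothing}$ pointwise, (5) and Fatou's lemma give

$$
\liminf_{m\to\infty}mK(D,D)\ge\int\frac{f_D^2}{f_{C_\varnothing}}\,dq .
$$

Now $f_D$ is at least a positive multiple of some $d_\nu$ having exactly one zero exponent, say $\nu_l=0$. The integrand is then at least a positive multiple of $q_l^{-1}\prod_{j\ne l}q_j^{2\nu_j-1}$, which is not integrable near the face $q_l=0$. Thus $m\|K\|\to\infty$, while $m\|S\|$ stays bounded. $\square$

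**B.2. The plug-in kernel.** We prove Proposition 2. Suppose that $\mu L=\mu$, and put $\omega_C=\mu(C)/f(q^0(C))>0$. Stationarity at $C'$ says that

$$
\sum_C\omega_C\,F(q^0(C))=\int F\,dq \tag{10}
$$

for $F=f_{C'}$, both sides being 1. Up to positive factors, the $f_{C'}$ run through all the monomial symmetric polynomials of degree $n$. So (10) holds for every symmetric homogeneous polynomial of that degree. Because $\sum_jq_j=1$, it holds for

$$
F(q)=\sum_{j=1}^n(2nq_j-1)(n+1-2nq_j)(1-q_j)^{n-2}.
$$

At $q^0(C)$ the first two factors are $\nu_j$ and $n-\nu_j$, so the left side of (10) is nonnegative. Under $dq$, each $q_j$ is $\operatorname{Beta}(1,n-1)$. With $X\sim\operatorname{Beta}(1,2n-3)$, the right side is therefore a positive multiple of

$$
\mathrm E\{(2nX-1)(n+1-2nX)\}
=\frac{n(n+2)}{n-1}-\frac{4n^2}{(n-1)(2n-1)}-(n+1)
=-\frac1{(n-1)(2n-1)} .
$$

This is negative, a contradiction. $\square$
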